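# Worst-Case Approximation of Neural Language Models by PDFA Modulo an Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a probabilistic deterministic finite automaton (PDFA) must be to agree with a neural language model, modulo quantization, rank or top-$r$, at all but a fraction $\varepsilon$ of the positions of *every* string. For models that forget at rate $\theta<1$, such a PDFA exists for almost every output bias. Its size is governed by $s=\ln|\Sigma|/\ln(1/\theta)$, with transitions at $s=1$ and $s=3/2$. For large $s$, the worst-case size is $\exp(\varepsilon^{-(1+o(1))s})$, whereas $O(\varepsilon^{-s})$ states suffice for agreement within a tolerance $\varepsilon$.

**Keywords:** Active learning. Neural language models. PDFA. State complexity.

## 1. Introduction

An automaton extracted from a network supports verification only on inputs where the two agree. Mayr et al. (2023) learn a PDFA that agrees with a language model modulo an equivalence $\mathcal S$ on next-symbol distributions. Their guarantee is probably approximately correct (PAC), and their experiments sample from the training data. One of their applications, however, is an anomaly detector, and the inputs that matter most to it do not resemble the training data. Exact agreement would cover those inputs, but it is impossible when the congruence induced by $\mathcal S$ has infinitely many classes.

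This suggests an intermediate question. *Is there a PDFA that is right modulo $\mathcal S$ at all but a fraction $\varepsilon$ of the prefixes of every string, and how many states does it need?* For $\mathit{top}_r$, such a PDFA would count the alarms raised on any log $u$ to within $\varepsilon|u|$.

If distributions are compared within a tolerance, as in Weiss et al. (2019), truncating the context of a contractive network is enough (Hammer and Tiňo (2003)). Equivalence classes have boundaries, so an arbitrarily small truncation error can change the class. The problem is how often an adversary can steer the network back to a boundary.

Our contributions are the two columns of Table 1. First, we give a learner that uses only membership queries and a bound on the forgetting rate, certifies its worst-case error, and terminates for almost every bias (Sec. 3). Second, we prove lower bounds for all PDFA. They show that both transitions are sharp and that the exponent is asymptotically optimal as $s\to\infty$ (Sec. 4). Earlier work is discussed in Sec. 5.

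| Range | Every model, almost every bias | Some model, almost every bias in an open set |
|---|---|---|
| $s<1$ | $O(1)$, with no error | |
| $1<s<3/2$ | $\exp(O(1/\varepsilon))$ | $\exp(\Omega(1/\varepsilon))$ |
| $s>3/2$ | $\exp(\varepsilon^{-(s+\ln s+2)})$ | $\exp(\Omega(\varepsilon^{-\gamma}))$, with $\gamma>1$ and $\gamma\ge s-O(\sqrt s)$ |

Table 1: States sufficient (middle) and necessary (right) as $\varepsilon\to0$.

## 2. Language models

Fix an alphabet $\Sigma$ of size $k\ge2$, and let $\Sigma_\$$ be $\Sigma$ with a terminal symbol added. We write $\lambda$ for the empty string and $u[i]$ for the prefix of $u$ of length $i$. A *language model* assigns a distribution over $\Sigma_\$$ to each $u\in\Sigma^*$. A *PDFA* $A$ is a complete deterministic finite automaton with such a distribution at each state, and $A(u)$ is the distribution at the state reached by $u$.

### 2.1. Forgetting models

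A logit map $z:\Sigma^*\to\mathbb R^{\Sigma_\$}$ and a bias $b\in\mathbb R^{\Sigma_\$}$ define the model $\mathcal L_b(u)\triangleq\mathrm{softmax}(z(u)+b)$. For $0<\theta<1$, we call $z$ *$\theta$-forgetting* if, for some $C>0$,

$$\|z(uw)-z(u'w)\|_\infty\le C\theta^{|w|}\qquad\text{for all }u,u',w\in\Sigma^*.\tag{1}$$

We put $s\triangleq\ln k/\ln(1/\theta)$, so that $k=\theta^{-s}$.

A recurrent network satisfies (1) if its state space is bounded, each symbol acts as a $\theta$-contraction, and the logits are Lipschitz in the state.

Conversely, every $\theta$-forgetting map has this form. Identify $\Sigma$ with $\{1,\dots,k\}$, choose $d$ with $k\theta^d\le1/3$, and let $P$ be the cyclic shift of $\mathbb R^d$. Set $\mathbf h(\lambda)=0$ and $\mathbf h(u\sigma)=\theta P\mathbf h(u)+\sigma\mathbf e_1$. If the longest common suffix of $u\ne u'$ has length $n$, their states differ by at least $\theta^n/2$ in some coordinate. Hence $z$ is a Lipschitz function of $\mathbf h$.

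### 2.2. Threshold equivalences

For disjoint nonempty $E,F\subseteq\Sigma_\$$ and $c\in\mathbb R$, consider the *test*

$$\varphi(y)\triangleq\ln\sum_{\sigma\in E}e^{y_\sigma}-\ln\sum_{\sigma\in F}e^{y_\sigma}-c .$$

It depends only on $\rho=\mathrm{softmax}(y)$, since it equals $\ln(\rho(E)/\rho(F))-c$. It is 2-Lipschitz for the supremum norm, and $\varphi(y+t\mathbf 1_E)=\varphi(y)+t$.

We call $\mathcal S$ a *threshold equivalence* if the class of $\mathrm{softmax}(y)$ is determined by the signs of finitely many tests. This covers all the equivalences evaluated by Mayr et al. (2023):

- Quantization $=_\kappa$ compares each $\rho(\sigma)$ with the multiples of $1/\kappa$, so $E=\{\sigma\}$ and $F$ is its complement.
- The ranking $\mathit{rank}$ and the set $\mathit{top}_r$ of the $r$ most likely symbols compare pairs of symbols.
- The TATA equivalence compares $\{T,A\}$ with $\{G,C\}$.

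### 2.3. Worst-case error

Define

$$\mathrm{err}(A)\triangleq\sup_{u\ne\lambda}\frac{\#\{0\le i<|u| : A(u[i])\ne_{\mathcal S}\mathcal L_b(u[i])\}}{|u|},$$

and let $N_b(\varepsilon)$ be the least number of states of a PDFA with $\mathrm{err}(A)\le\varepsilon$.

Some biases must be excluded. Suppose the two leading logits differ by $\pm\theta^{|u|}$, where the sign is the $|u|$-th term of a random sequence. Every PDFA is ultimately periodic along $\sigma\sigma\sigma\cdots$. So, almost surely, every PDFA has error at least $1/2$ modulo $\mathit{top}_1$.

## 3. Learning with a worst-case guarantee

In this section $z$ satisfies (1) and $\mathcal S$ is a threshold equivalence.

### 3.1. Critical strings

Let $K\triangleq2C/(1-\theta)$. A string $w$ is *critical for the test $\varphi$* if $|\varphi(z(w)+b)|\le K\theta^{|w|}$. It is *critical* if this holds for some test of $\mathcal S$.

**Proposition 3.1** *1) Every suffix of a string critical for $\varphi$ is critical for $\varphi$. 2) If $w$ is not critical, then $\mathcal L_b(uw)=_{\mathcal S}\mathcal L_b(w)$ for all $u$.*

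**Proof** The values of a test at $uw$ and at $w$ differ by at most $2C\theta^{|w|}$. The first claim follows from $2C+K\theta=K$. For the second, no test can change sign, because $2C\le K$. □

Let $A_m$ be the PDFA that remembers the last $m$ symbols. Its states are the strings $w$ of length at most $m$, and state $w$ carries $\mathcal L_b(w)$. It has fewer than $2k^m$ states. We flag the critical states of length $m$ as *unknown*. Unlike the unknown state of Mayr et al. (2023), these are not sinks. Let

$$\nu(m)\triangleq\max_{x\in\Sigma^{2m}}\#\{m\le i<2m : x_{i-m+1}\cdots x_i\text{ is critical}\}.$$

**Algorithm 1** Learning with a certified worst-case error.

```
Parameters: S, ε, and constants C, θ satisfying (1)
for m = 1, 2, 4, 8, ... do
    query the model on all strings of length at most m
    build A_m, flag its unknown states, and compute ν(m)
    if ν(m) ≤ ε·m then return A_m
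end
```

**Proposition 3.2 (Correctness)** *For every bias, $A_m$ errs only in unknown states, and at most $\nu(m)|u|/m$ proper prefixes of any string $u$ reach such a state. Hence any output of Algorithm 1 has error at most $\varepsilon$.*

**Proof** On strings shorter than $m$, $A_m$ is exact. On the others, Prop. 3.1(2) applies unless the state is unknown. The positions $m,\dots,|u|-1$ split into at most $|u|/m$ runs of at most $m$ consecutive positions. Each run contains at most $\nu(m)$ visits to unknown states. □

It remains to bound $\nu(m)$. It is at most the sum of the corresponding counts for the individual tests, so we may fix one test $\varphi$. On a line of biases $b=b^0-t\mathbf 1_E$, the string $w$ is critical exactly when

$$|g(w)-t|\le K\theta^{|w|},\qquad\text{where }g(w)\triangleq\varphi(z(w)+b^0).\tag{2}$$

By Fubini's theorem, a statement about almost every $b$ reduces to one about almost every $t\in[0,1)$, for arbitrary $b^0$. In Props. 3.3 and 3.4, criticality means (2) and $t$ is uniform on $[0,1)$.

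### 3.2. Fast forgetting

**Proposition 3.3** *Almost surely: 1) if $s<1$, then $\nu(m)=0$ for large $m$; 2) if $s<3/2$, then $\nu$ is bounded.*

**Proof** (1) The expected number of critical strings is at most $2K\sum_n(k\theta)^n<\infty$.

(2) Call $D$ *bad* if there are $x,y\in\Sigma^D$ such that $x$, $y$ and $xy$ are all critical. Split $[0,1)$ into $\lceil\theta^{-D}\rceil$ equal intervals. For each interval $I$, let $W_I\subseteq\Sigma^D$ consist of the strings that are critical for some $t\in I$.

Each string belongs to $O(1)$ of these sets, so $\sum_I|W_I|=O(k^D)$. The intervals with $|W_I|>D^2(k\theta)^D$ therefore have total length $O(D^{-2})$. In any other interval, the values of $t$ that make a string of $W_IW_I$ critical have measure at most $D^4(k\theta)^{2D}\cdot2K\theta^{2D}$. Summing over the intervals gives

$$\Pr[D\text{ is bad}]=O\big(D^{-2}+D^4(k^2\theta^3)^D\big).$$

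Since $k^2\theta^3=\theta^{3-2s}<1$, this is summable. Almost surely, there is a $D_0$ such that no $D\ge D_0$ is bad.

Suppose two critical windows of length $m$ in a string end at distance $D\le m/2$. Let $x$ and $y$ be their suffixes of length $D$. Then $xy$ is a suffix of the later window, so $D$ is bad by Prop. 3.1(1). Thus $D<D_0$. Splitting $[m,2m)$ into two halves gives $\nu(m)\le2D_0$. □

### 3.3. Arbitrary forgetting rates

Every suffix of a critical string reveals a number of digits of $t$ proportional to its length. A string with many critical windows must therefore repeat information about $t$ at every scale. We show that this leaves room for few such windows.

**Proposition 3.4** *Let $s\ge1$ and $\gamma=s+\ln s+2$. There is $\beta>1/\gamma$ such that $\mathbb E\,\nu(m)=O(m^{1-\beta})$. The constant depends only on $k$, $\theta$ and $C$.*

**Proof** Let $m$ be large, and put

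$$h=\lceil\ln^2m\rceil,\qquad n=\lfloor m/h\rfloor,\qquad M=\lfloor\theta^{-h}\rfloor,\qquad\eta=\frac1{\gamma-1}\le\frac12 .$$

The base-$M$ digits $t_1,t_2,\dots$ of $t$ are independent and uniform. Entropy $H$ is measured in nats.

*Step 1: a stationary process.* Take the lexicographically first $x\in\Sigma^{2m}$ attaining $\nu(m)$. Take the first residue class modulo $h$ that contains at least $\nu(m)/h$ of the counted positions. Cut $x$ at this class into blocks of length $h$, discard the incomplete blocks, and *mark* the blocks that end at a counted position. By Prop. 3.1(1), for every $j\le n$, the $j$ blocks ending with a marked block form a critical string.

Add unmarked blocks until there are $3n$. Repeat them periodically, and apply a shift that is uniform modulo $3n$ and independent of $t$. This gives a sequence of blocks $(X_i)_{i\in\mathbb Z}$, some of them marked, which is stationary given $t$.

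Let $d_i$ be the least $d\ge0$ such that block $i+d$ is marked, or $\infty$ if there is none. Put $p_j=\Pr[d_0<j]$. The sequence $p_j$ is nondecreasing, and

$$\mathbb E\,\nu(m)\le3m\,p_1.\tag{3}$$

We may therefore assume $p_1\ge1/m$.

Let $Y^j_i=(d_i,X_i)$ if $d_i<j$, and let $Y^j_i$ be blank otherwise. Then $Y^0$ is constant, and $Y_i^{j-1}$ is a function of $Y^j_i$. For $1\le j\le n$, set

$$\ell_j=j+\lceil\eta j\rceil-1\le(1+\eta)j,\qquad e_j=\frac1{\ell_j}H\big(Y^j_{1..\ell_j}\mid t_{\le j}\big),$$

and let $e_0=0$.

*Step 2: the cost of one digit.* With probability $p_{\lceil\eta j\rceil}$, some block in $[j,\ell_j]$ is marked. This event is determined by $Y^j_{1..\ell_j}$. When it occurs, $Y^j_{1..\ell_j}$ shows the $j$ blocks ending at that mark. They form a critical string of length $jh$, so they confine $t$ to an interval of length $2K\theta^{jh}\le2KM^{-j}$. This leaves at most $2K+2$ values for $t_j$. Writing $\Lambda=\ln\frac M{2K+2}$, we obtain

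$$I\big(Y^j_{1..\ell_j};\,t_j\mid t_{<j}\big)\ge\Lambda\,p_{\lceil\eta j\rceil}.$$

Consequently,

$$\begin{aligned}
e_j+\frac{\Lambda\,p_{\lceil\eta j\rceil}}{\ell_j}
&\le\frac1{\ell_j}H\big(Y^j_{1..\ell_j}\mid t_{<j}\big)\\
&\le\frac1{\ell_j}H\big(Y^{j-1}_{1..\ell_j}\mid t_{<j}\big)+H\big(Y^j_0\mid Y^{j-1}_0\big)\\
&\le e_{j-1}+H(Y^j_0)-H(Y^{j-1}_0).
\end{aligned}$$

The second line uses the chain rule, subadditivity and stationarity. The third uses the fact that the entropy per symbol of a stationary process does not increase with the window length.

*Step 3: summing over digits.* For $J\le n$,

$$H(Y_0^J)\le p_J\ln(eJk^h/p_J)\le p_J(h\ln k+2\ln m+1).$$

Moreover, $(h\ln k+2\ln m+1)/\Lambda\to s$ as $m\to\infty$. Fix $s'>s$. Summing Step 2 over $j\le J$ and using $e_J\ge0$, we get, for large $m$,

$$\sum_{j=1}^J\frac{p_{\lceil\eta j\rceil}}j\le s'(1+\eta)\,p_J\qquad(1\le J\le n).\tag{4}$$

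*Step 4: solving the inequality.* Let $\Gamma(\alpha)=\eta^\alpha/(\alpha(1+\eta))$ and $y=\gamma-1$. Since $2\le y\le2s$,

$$\Gamma(1/\gamma)=y^{1-1/\gamma}>y-\ln y\ge s+1-\ln2>s.$$

So we can choose $\alpha\in(1/\gamma,1)$, $s'>s$ and $J_0$ such that $\Gamma(\alpha)(1-J_0^{-\alpha})\ge s'$.

We claim that $p_J\ge p_1(J/J_0)^\alpha$ for all $J\le n$. For $J\le J_0$ this follows from monotonicity. For $J>J_0$, induction and (4) give

$$s'(1+\eta)\,p_J\ge\frac{p_1\eta^\alpha}{J_0^\alpha}\sum_{j<J}j^{\alpha-1}\ge\frac{p_1\eta^\alpha}{J_0^\alpha}\cdot\frac{J^\alpha-1}\alpha\ge s'(1+\eta)\,p_1\Big(\frac J{J_0}\Big)^{\alpha}.$$

Since $p_n\le1$, it follows that $p_1\le(J_0/n)^\alpha$. By (3), any $\beta\in(1/\gamma,\alpha)$ works. □

**Corollary 3.1 (Termination and size)** *For almost every $b$, Algorithm 1 terminates for all $\varepsilon>0$, and:*

1. *if $s<1$, then $N_b(0)<\infty$, so $\mathcal L_b$ is $\mathcal S$-regular;*
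2. *if $s<3/2$, then $N_b(\varepsilon)\le\exp(O(1/\varepsilon))$;*
3. *if $s\ge1$, then $N_b(\varepsilon)\le\exp(\varepsilon^{-(s+\ln s+2)})$ for all small $\varepsilon$.*

**Proof** The first two claims follow from Props. 3.2 and 3.3. For the third, take $\beta'\in(1/\gamma,\beta)$. By Prop. 3.4, the sum of $\nu(m)/m^{1-\beta'}$ over powers of two has finite expectation for each test. Hence, for almost every $b$, $\nu(m)/m=o(m^{-\beta'})$ along powers of two. The algorithm stops at $m=O(\varepsilon^{-1/\beta'})=o(\varepsilon^{-\gamma})$. □

For comparison, $A_m(u)$ is always within $O(\theta^m)$ of $\mathcal L_b(u)$. Also, for $b$ uniform in a unit cube, each fixed window of length $m$ is critical with probability $O(\theta^m)$. Thus $O(\varepsilon^{-s})$ states give tolerance $\varepsilon$, and also expected error $\varepsilon$ under any fixed distribution on strings. We now show that the extra exponential in Corollary 3.1 is necessary.

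## 4. Lower bounds

Let $H_R=1+\frac12+\dots+\frac1R$. Fix an integer $R\ge1$ and a rational $a$ with $H_R<a<s$, and put

$$\mu\triangleq\frac{a^2}{(a-H_R)(a-1)}>1.$$

We construct strings with many positions from which, reading backwards, the digits of $t$ appear quickly enough to keep the model near a boundary.

### 4.1. Schedules

Let $Q$ be $R!$ times the denominator of $a$. A *schedule* of duration $L$, a multiple of $Q$, is a sequence of $aL$ *slots*, each lasting $1/a$ time units. Each slot has a nonnegative integer *label*, with $0$ meaning idle. Some slot boundaries are *marks*.

A schedule is *punctual* if, for every mark at time $\tau$ and every $1\le j\le L$, it contains a slot labeled $j$ within the time interval $(\tau,\tau+j+2R+1]$.

**Proposition 4.1** *There are punctual schedules $B_0,B_1,\dots$ such that $B_\ell$ has $R^\ell$ marks and duration $L_\ell=\Theta((R\mu)^\ell)$.*

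**Proof** The schedule $B_0$ has duration $Q$ and one mark, at time $0$. It lists $1,\dots,Q$ and then idles.

Given $B=B_\ell$ of duration $L$, let $D$ and $D'$ be the least multiples of $Q$ with

$$D\ge\frac{aL}{a-H_R},\qquad D'\ge\frac{RD}{a-1}.$$

For $i\ge0$, form a list $G_i$ as follows. For each *offset* $x=1,\dots,D$ in order, list the labels $L+(q-1)D+x$ for which $1\le q\le R$ and $x\equiv i\pmod q$. The list has $DH_R\le a(D-L)$ entries, and at most $xH_R+R$ of them have offset at most $x$. For $i<R$, pad $G_i$ with idle slots to duration $D-L$.

For $R\le i\le2R-2$, keep only the entries of $G_i$ with $q\ge i-R+2$, and concatenate these lists into a list $O$. Each $q$ contributes $(q-1)D/q$ entries, so $|O|\le RD\le(a-1)D'$. An entry of $G_i$ with offset $x$ has position in $O$ at most

$$(H_R-1)\big((i-R)D+x\big)+R.\tag{5}$$

Form a list $Z$ in $D'$ rounds. Round $x$ lists the label $L+RD+x$, followed by the entries of $O$ with positions in $((a-1)(x-1),(a-1)x]$. It ends within $x$ time units of the start of $Z$. Pad $Z$ to duration $D'$, and set

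$$B_{\ell+1}=B\,G_0\,B\,G_1\cdots B\,G_{R-1}\,Z,$$

keeping the marks of the $R$ copies of $B$. Its duration is $RD+D'=R\mu L+O(1)$ and is at least $R\mu L$. This gives the stated growth.

To check punctuality, take a mark in copy $i$, where $0\le i<R$. Its time is at least $iD$. There are three kinds of labels.

- A label $j\le L$ occurs in time within that copy.
- A label $j=L+RD+x\le L_{\ell+1}$ occurs in $Z$ by time $RD+x\le j$.
- Let $j=L+(q-1)D+x$, with $1\le q\le R$ and $1\le x\le D$. Choose $i'\in[i,i+q-1]$ with $i'\equiv x\pmod q$. If $i'<R$, then $j$ occurs in $G_{i'}$ by time $i'D+L+x+R\le iD+j+R$. Otherwise $q\ge i'-R+2$, so $j$ occurs in $O$. In this case $R\ge2$, so $a-1>H_R-1\ge1/2$. By (5), $j$ occurs in $Z$ by time $i'D+x+2R+1\le iD+j+2R+1$. □

### 4.2. From schedules to strings

Give the *tag* $i$ to every slot of a padded list $G_i$ with $i<R$, at any level of the recursion. Give the tag $0$ to all other slots.

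Since $a<s$, we can fix an integer $h$ such that $M=\lceil\theta^{-(ah+1)}\rceil$ satisfies $(R+1)M\le k^h$. Encode the pairs in $\{0,\dots,R\}\times\{0,\dots,M-1\}$ injectively by strings of length $h$, called *cells*. Let $\mathsf{end}$ be the cell of $(R,0)$.

Let $t\in[0,1)$ have base-$M$ digits $t_1,t_2,\dots$, and put $t_0=0$. Encode a slot with tag $i$ and label $j$ by the cell of $(i,t_j)$. If $c_1,\dots,c_{aL_\ell}$ are the cells of $B_\ell$, a *probe* of level $\ell$ for $t$ is a string

$$y\ \mathsf{end}\ c_{aL_\ell}\cdots c_2\,c_1,\qquad y\in\Sigma^{L_\ell}.$$

A mark just before slot $p$ defines the *marked prefix* of the probe that ends with $c_p$. Let $V_t$ be the set of marked prefixes of all probes for $t$, and let $V=\bigcup_tV_t$.

**Proposition 4.2** *No string of $V$ is a proper suffix of another. There is a constant $C'$ such that, whenever $v\in V_t$ and $v'\in V_{t'}$ have a common suffix of length $n$, we have $|t-t'|\le C'\theta^n$.*

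**Proof** Read $v$ and $v'$ backwards, cell by cell. Both readings start at the beginning of a copy of $B_0$. Suppose they start at the same position within copies of $B_i$. Then they meet the same labels until those copies end. The next cell is either $\mathsf{end}$ or has a tag that identifies the copy of $B_i$ within $B_{i+1}$.

By induction, the labels agree as long as the cells agree. If the agreement reaches $\mathsf{end}$, the levels and the marks coincide, so $|v|=|v'|$. This proves the first claim.

Let $v$ have level $\ell$. If the $\lfloor n/h\rfloor$ common cells do not reach $\mathsf{end}$, punctuality shows that $t$ and $t'$ share their first $n/(ah)-O(1)$ digits. Since $M\ge\theta^{-ah}$, we get $|t-t'|=O(\theta^n)$. Otherwise they share their first $L_\ell$ digits, and $n\le(ah+1)L_\ell+h$. Then $|t-t'|\le M^{-L_\ell}\le\theta^{n-h}$. □

### 4.3. Hard language models

**Proposition 4.3** *Let $\mathcal S$ be $=_\kappa$ with $\kappa\ge2$, or $\mathit{rank}$, or $\mathit{top}_r$ with $1\le r\le k$. There are a $\theta$-forgetting $z$ and a nonempty open set of biases in which almost every $b$ satisfies*

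$$N_b(\varepsilon)\ge\exp\big(\Omega(\varepsilon^{-\gamma})\big),\qquad\gamma=1+\frac{\ln R}{\ln\mu}.$$

*The errors that force this bound occur on arbitrarily long strings.*

**Proof** *Step 1: choosing signs.* Give the strings of $V$ independent uniform signs. Fix $t$ and $\ell$. The $k^{L_\ell}$ probes have $k^{L_\ell}R^\ell$ distinct marked prefixes. Consider a fixed deterministic automaton with a sign at each state. By Hoeffding's inequality, it errs on less than a quarter of these prefixes with probability at most $\exp(-k^{L_\ell}/8)$.

With $N=\lfloor k^{L_\ell/2}\rfloor$ states, there are at most $N2^NN^{kN}=\exp(o(k^{L_\ell}))$ such automata, counting the choice of initial state. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the signs so that the following holds for almost every $t$ and all large $\ell$:

(∗) Every sign automaton with at most $k^{L_\ell/2}$ states, started in any state, errs on at least $R^\ell/4$ marked prefixes of some probe of level $\ell$ for $t$.

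*Step 2: realizing the signs.* For $v\in V$, let $g(v)$ be the supremum of $\{t:v\in V_t\}$ if $v$ has positive sign, and the infimum otherwise. For $t$ outside the countable set $g(V)$, every $v\in V_t$ has the sign of $g(v)-t$. By Prop. 4.2, $|g(v)-g(v')|\le C'\theta^n$ whenever $v$ and $v'$ share a suffix of length $n$.

We extend $g$ to $\Sigma^*$. For each suffix $w$ of a string of $V$, fix a string $v_w\in V$ that ends in $w$. Given $u$, let $w$ be its longest suffix of this kind, and set $g(u)=g(v_w)$.

Suppose $u$ and $u'$ share a suffix of length $n$. Then either they select the same $w$, or both selected suffixes have length at least $n$. In both cases $|g(u)-g(u')|\le C'\theta^n$. By the first claim of Prop. 4.2, we also have

$$g(uv)=g(v)\qquad\text{for all }u\in\Sigma^*,\ v\in V.\tag{6}$$

*Step 3: the model.* Each listed equivalence has a test $\varphi$ and a ball $U$, centered at a zero $y^0$ of $\varphi$, in which opposite signs of $\varphi$ imply different classes. For $=_\kappa$, use the boundary $\rho(\sigma)=1/\kappa$. For $\mathit{rank}$, use a tie between two symbols. For $\mathit{top}_r$, use a point whose only tie is between places $r$ and $r+1$.

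Let $2\xi$ be the radius of $U$ in the supremum norm, and put $z(u)=\xi g(u)\mathbf 1_E$. This map is $\theta$-forgetting. The biases with $\|b-y^0\|_\infty<\xi$ and $t\triangleq-\varphi(b)/\xi\in(0,1)$ form a nonempty open set. For them,

$$z(u)+b\in U\qquad\text{and}\qquad\varphi(z(u)+b)=\xi\,(g(u)-t).$$

For almost every such $b$, the value $t$ satisfies (∗) and lies outside $g(V)$.

*Step 4: counting errors.* Let $A$ be a PDFA with at most $k^{L_\ell/2}$ states, where $\ell$ is large. The class of each state meets at most one of the two open sides of $\varphi=0$ in $U$. Label the state with the sign of that side, or arbitrarily if there is none. Whenever this sign is wrong at a marked prefix, $A$ is wrong modulo $\mathcal S$.

Concatenate probes, each chosen by (∗) for the current state of $A$. By (6), the true signs are unaffected by the preceding probes. We obtain arbitrarily long strings on which the fraction of errors is $\Omega(R^\ell/L_\ell)$, hence at least $c\mu^{-\ell}$ for a constant $c>0$.

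Given a small $\varepsilon$, take the largest $\ell$ with $c\mu^{-\ell}>\varepsilon$. Then $N_b(\varepsilon)>k^{L_\ell/2}$, and $L_\ell=\Theta((R\mu)^\ell)=\Theta(\varepsilon^{-\gamma})$. □

**Corollary 4.1** *The lower bounds in Table 1 hold.*

**Proof** If $s>1=H_1$, take $R=1$, which gives $\gamma=1$. If $s>3/2=H_2$, take $R=2$, which gives $\gamma>1$.

For large $s$, take $R=\lceil e^{\sqrt s}\rceil$ and a rational $a\in(s-1,s)$. Then $H_R=\sqrt s+O(1)$ and $\ln\mu=(\sqrt s+O(1))/s$. Hence $\gamma\ge s-O(\sqrt s)$. □

## 5. Related Work

Carrasco et al. (2024b) develop the theory of congruences and tolerances for language models, and Carrasco et al. (2024a) adapt it to constrained generation. Like Mayr et al. (2023), they prove termination when the quotient is finite. Corollary 3.1 does not need that hypothesis. Recurrent models with finitely many hidden states are PDFA (Svete and Cotterell (2023)). Our bounds concern real-valued states and involve neither the precision nor the hidden dimension.

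The closest approximation results are those of Hammer and Tiňo (2003) and Miller and Hardt (2019), who approximate contractive networks in norm by models with bounded context. The automaton $A_m$ is that familiar truncation. To our knowledge, its worst-case error modulo an equivalence has not been bounded before. The case $s<1$ is elementary and follows the idea of isolated cut-points of Rabin (1963).

Sets that every orbit visits with zero frequency are called *small* by Shub and Weiss (1991). Prop. 3.4 is a quantitative statement of this kind. Generic avoidance of discontinuities is also studied for piecewise contractions (Gaivão and Pires (2024); Jain and Liverani (2024)). There the system selects the next map, whereas here an adversary does.

Two proof ideas come from data transmission. The digit-by-digit entropy argument follows the lower bounds for priority encoding (Albanese et al. (1996)) and for video broadcasting (Engebretsen and Sudan (2006)). We add the masks $Y^j$, which handle sparse starting points that depend on the message. The lists $G_i$ adapt harmonic broadcasting (Juhn and Tseng (1997)) and its interleaved variant (Pâris et al. (1998)). We add a recursion that serves polynomially many starting points at constant bandwidth.

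## 6. Conclusions

For almost every bias, a contractive neural language model has PDFA that are right modulo quantization, rank or top-$r$ at nearly all positions of every string. These automata also flag every position where they might be wrong. In the worst case their size is bounded for $s<1$, exponential in $1/\varepsilon$ for $1<s<3/2$, and exponential in a higher power of $1/\varepsilon$ for $s>3/2$. That power is asymptotic to $s$.

We have not determined the exact exponent for a given $s>3/2$, nor the exact behavior at the two transition points. The upper bounds require (1), which many LSTM and Transformer models do not satisfy. The lower bounds use general Lipschitz readouts, so particular finite architectures may admit smaller automata.

## References

A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory*, 42(6), 1996.

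M. Carrasco, F. Mayr, S. Yovine, J. Kidd, M. Iturbide, J. da Silva, and A. Garat. Analyzing constrained LLM through PDFA-learning. arXiv:2406.08269, 2024a.

M. Carrasco, F. Mayr, and S. Yovine. Congruence-based learning of probabilistic deterministic finite automata. arXiv:2412.09760, 2024b.

L. Engebretsen and M. Sudan. Harmonic broadcasting is bandwidth-optimal assuming constant bit rate. *Networks*, 47(3), 2006.

J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

B. Hammer and P. Tiňo. Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, 15(8), 2003.

S. Jain and C. Liverani. Piecewise contractions. arXiv:2404.02371, 2024.

L.-S. Juhn and L.-M. Tseng. Harmonic broadcasting for video-on-demand service. *IEEE Trans. Broadcasting*, 43(3), 1997.

F. Mayr, S. Yovine, M. Carrasco, F. Pan, and F. Vilensky. A congruence-based approach to active automata learning from neural language models. In *ICGI*, volume 217 of *PMLR*, pages 250–264, 2023.

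J. Miller and M. Hardt. Stable recurrent models. In *ICLR*, 2019.

J.-F. Pâris, S. W. Carter, and D. D. E. Long. Efficient broadcasting protocols for video on demand. In *MASCOTS*, 1998.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3), 1963.

M. Shub and B. Weiss. Can one always lower topological entropy? *Ergodic Theory Dynam. Systems*, 11(3), 1991.

A. Svete and R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. In *EMNLP*, 2023.

G. Weiss, Y. Goldberg, and E. Yahav. Learning deterministic weighted automata with queries and counterexamples. In *NeurIPS*, 2019.
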